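# The Minimax Bias of Logarithmic Equi-Confounding Data Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

When a panel has no pre-intervention period, the logarithmic equi-confounding assumption of Yang, Lee, Köhler and Ghassami identifies the effect on a single treated unit from a reference domain. For bounded outcomes and $J$ independent controls, their ratio estimator has bias $O(1/J)$. We determine how far any estimator can improve on it. Under their assumptions, their bounds already give the exact order of the minimax bias. Much smaller bias is possible when the reference panel has time structure. Suppose that units and domains are independent, that the means of the $T$ reference outcomes follow an $r$-factor model with loadings in general position, and that the shocks are $q$-dependent with arbitrary unit-specific laws. For fixed $T$ and known loadings, the minimax bias is asymptotic to a constant, which we characterize, times
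$$J^{-\lceil (T-r+1)/(q+1)\rceil}.$$
For $T\ge 2r+4q+1$ we also treat unknown loadings. If they lie in a compact set and the factors are strong, the order is unchanged. If they lie in a sufficiently small ball and the factors may be weak, the exact order is $J^{-2}$, however long the panel.

**Keywords:** Causal Inference; Data Fusion; Panel Data; Equi-Confounding; Minimax Bias

## 1 Introduction

An intervention launched in an emergency often begins before its outcome is first recorded. The treated unit is then never seen untreated, and difference-in-differences cannot be used. Yang et al. (2024) replace the missing period with a *reference domain*: a second outcome, observed on the same units and unaffected by the intervention. Their logarithmic equi-confounding assumption says that, without treatment, the ratio of the treated unit's mean to the controls' mean is the same in both domains.

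With one treated unit, the estimation error does not vanish as controls are added, so they assess their ratio estimator by its bias. Apart from terms measuring dependence, their Theorem 3 bounds it by $O(J^{-1/2})$ and their Corollary 2 by $O(J^{-1})$. They give no lower bounds. For identically distributed controls, classical corrections would remove any fixed number of powers of $1/J$. But the controls are different cities or regions, each with its own distribution, and their differences can be mistaken for noise.

In this paper, we find the order of the least worst-case bias over all estimators. We first show that the bounds of Yang et al. are sharp in each of their dependence parameters. We then ask what can be gained from the individual reference periods, which their estimator averages away. For independent units and domains and fixed $T$, the answer is governed by an integer $k$: the number of powers of one unit's mean that can be estimated without bias from that unit's own series. For $r$ factors in general position and $q$-dependent shocks, we show that $k=\lceil (T-r+1)/(q+1)\rceil$ and obtain the following orders.

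| Reference-domain model | Minimax bias |
|---|---|
| No time structure | $J^{-1}$ |
| Known loadings | $J^{-k}$, with exact constant |
| Unknown loadings in a compact set, strong factors | $J^{-k}$ |
| Unknown loadings in a small ball, possibly weak factors | $J^{-2}$ |

The last two rows assume $T\ge 2r+4q+1$. In the middle two, every $q+1$ further periods gain exactly one power of $J$, and the optimal estimator differs from the ratio estimator by $O(1/J)$ on every data set. The results concern bias, and we claim no gain in mean squared error.

Bias reduction for ratios goes back to Quenouille (1956) and Durbin (1959). Higher-order corrections for identically distributed data are studied by Schucany et al. (1971) and Jiao and Han (2020). The closest setting to ours is stratified sampling with many strata, where Rao and Wu (1985) give a second-order analysis of nonlinear statistics. Moments of individual effects are studied by Arellano and Bonhomme (2012), Kline et al. (2020), and Botosaru and Powell (2026). Bonhomme et al. (2026) and Beyhum et al. (2026) reduce the bias of averages of nonlinear functions of individual effects, whereas our parameter is a nonlinear function of an average. We know of no earlier determination of the best attainable power of $J$ for such a parameter under these panel models.

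Section 2 describes the problem. Section 3 treats the original assumptions, Section 4 proves the general result for independent controls, and Section 5 treats factor models. Section 6 concludes. The proofs are in the Appendix.

## 2 Problem Description

Unit $1$ is treated throughout the target domain. The controls $i\in\mathcal C=\{2,\dots,J+1\}$ are never treated. We observe target outcomes $Y_{i,s}$, $1\le s\le S$, and reference outcomes $\mathbf F_i=(F_{i,1},\dots,F_{i,T})$. Their time averages are $Y_i$ and $F_i$, with means $y_i$ and $m_i$. For a unit-indexed quantity, a bar denotes its average over $\mathcal C$. The parameter of interest is $\psi_0=E[Y_1^{(1)}-Y_1^{(0)}]$.

**Assumption 1.**

1. (Consistency) $Y_1=Y_1^{(1)}$ is integrable, and $Y_i=Y_i^{(0)}$ for $i\in\mathcal C$.
2. (Logarithmic equi-confounding) $E[Y_1^{(0)}]/\bar y=m_1/\bar m$.
3. (Boundedness) All $F_{i,t}$ lie in $[l,1]$, and $Y_i\in[l_y,L_y]$ for $i\in\mathcal C$, where $0<l<1$ and $0<l_y<L_y$.

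The upper limit $1$ is a choice of units. The parameter and the estimator of Yang et al. are
$$\psi_0=y_1-\frac{m_1\bar y}{\bar m},\qquad \hat\psi^{eq2}=Y_1-\frac{F_1\bar Y}{\bar F}.$$
The *minimax bias* over a class $\mathcal P$ of distributions is
$$\mathfrak B(\mathcal P)=\inf_{\hat\psi}\ \sup_{P\in\mathcal P}\big|E_P\hat\psi-\psi_0(P)\big|.$$
The infimum is over all integrable functions of the observed outcomes, with no restriction on variance. We write $a\asymp b$ when $a/b$ lies between positive constants.

**Remark 1.** Yang et al. bound the averages $F_i$ rather than each $F_{i,t}$. Only the averages enter the upper bound of Theorem 1. They also require the unobserved $Y_1^{(0)}$ to lie in $[l_y,L_y]$. Adding that requirement leaves the orders in Theorems 1, 3, 4 and 5 unchanged, as we check at the end of the Appendix. Exact constants refer to Assumption 1 as stated.

## 3 Weakly Dependent Controls

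For $\tau,\tau_1,\chi\in[0,1]$, let $\mathcal P(\tau,\tau_1,\chi)$ contain the distributions that satisfy Assumption 1 and
$$\frac1{J^2}\sum_{i\ne j\in\mathcal C}|\mathrm{cov}(F_i,F_j)|\le\tau,\qquad \frac1J\sum_{i\in\mathcal C}|\mathrm{cov}(F_1,F_i)|\le\tau_1,\qquad |\mathrm{cov}(F_1/\bar F,\bar Y)|\le\chi.$$
These parameters are the $\tau(J)$, $\tau_1(J)$ and $C(J)$ of Yang et al. Their Theorem 3 corresponds to $\tau_1=1$, which imposes no restriction.

**Theorem 1.** *Let $J\ge2$ and $v=1/J+\tau$. With constants depending only on $l,l_y,L_y$,*
$$\mathfrak B\big(\mathcal P(\tau,\tau_1,\chi)\big)\asymp v+\min\{\tau_1,\sqrt v\}+\chi.$$
*The worst-case bias of $\hat\psi^{eq2}$ over this class is at most twice the minimax bias.*

In particular, no jackknife or bootstrap correction improves the worst-case order. An improvement requires assumptions that help separate a unit's mean from its noise.

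## 4 Independent Controls

From now on $T$ is fixed and $J\to\infty$. Constants may depend on the model, but not on $J$.

**Assumption 2.** The vectors $\mathbf F_1,\dots,\mathbf F_{J+1}$ and the array $(Y_{i,s})_{i\in\mathcal C,\,s\le S}$ are mutually independent.

Let $Q_i$ be the law of $\mathbf F_i$. For a set $\mathcal M$ of tuples $(Q_i)_{i\in\mathcal C}$, write $\mathfrak B(\mathcal M)$ for the minimax bias over all distributions that satisfy Assumptions 1 and 2 and have control laws in $\mathcal M$. Then
$$\mathfrak B(\mathcal M)=L_y\,\inf_{\hat R}\ \sup_{\mathcal M}\big|E\hat R-1/\bar m\big|,\tag{1}$$
where $\hat R$ is a function of $(\mathbf F_i)_{i\in\mathcal C}$. For "$\le$", use $\hat\psi=Y_1-F_1\bar Y\hat R$. For "$\ge$", fix $Y_{1,s}=0$, $F_{1,t}=1$, and $Y_{i,s}=L_y$ for the controls.

Suppose each control has its own law in a model $\mathcal Q$, so that $\mathcal M=\mathcal Q^J$. Let $m(Q)$ be the mean of the time average under $Q$. The *rounding* of $Q$ is obtained by replacing each coordinate, using independent randomization, by $l$ or $1$ with the same conditional mean. We call $\mathcal Q$ *regular* if it is closed under rounding and $m$ takes infinitely many values on it.

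The *degree* of $\mathcal Q$ is the largest $k$ for which $m,m^2,\dots,m^k$ all have bounded unbiased estimators based on one unit's series. Define
$$\gamma(\mathcal Q)=\sup\frac{\int m^{k+1}\,d(\pi_0-\pi_1)}{2\left(\int m\,d\pi_0\right)^{k+2}},$$
where the supremum is over finitely supported priors on $\mathcal Q$ with $\int Q\,d\pi_0=\int Q\,d\pi_1$.

To construct an estimator, put $z_i=1-m_i$ and expand $1/\bar m=\sum_{j\ge0}\bar z^{\,j}$. Let $N=\lfloor J^{1/4}\rfloor$, and let $n_i(\mathbf i)$ count the occurrences of $i$ in a tuple $\mathbf i$. For an array $a=(a_{i,n})$ with $a_{i,0}=1$, set
$$\Phi(a)=\sum_{j=0}^N J^{-j}\sum_{\mathbf i\in\mathcal C^j}\ \prod_{i\in\mathcal C}a_{i,n_i(\mathbf i)}.\tag{2}$$
We take $\hat R=\Phi(U)$, with entries $U_{i,n}$ that are functions of $\mathbf F_i$:

- $U_{i,1}=1-F_i$, and $U_{i,n}$ is bounded and unbiased for $z_i^n$ when $n\le k$;
- $U_{i,k+1}$ is a best approximate estimator of $z_i^{k+1}$, constructed in the proof;
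- $U_{i,n}=0$ for $n>k+1$.

**Theorem 2.** *Under Assumptions 1 and 2, let $\mathcal Q$ be regular. Its degree $k$ is a positive integer, $0<\gamma(\mathcal Q)<\infty$, and*
$$\mathfrak B(\mathcal Q^J)=L_y\,\gamma(\mathcal Q)\,J^{-k}+O(J^{-k-1}).$$
*The estimator $Y_1-F_1\bar Y\,\Phi(U)$ attains this expansion. It differs from $\hat\psi^{eq2}$ by $O(1/J)$, uniformly over data sets.*

The expansion of $1/\bar m$ contains $z_i^{k+1}$ only when unit $i$ occurs at least $k+1$ times in a tuple. Such tuples have total weight of order $J^{-k}$. The lower bound shows that no other estimator can avoid their contribution.

## 5 Factor Models in the Reference Domain

**Assumption 3.** For each control, $E F_{i,t}=\rho_t+\theta_t^\top\mu_i$ with an unknown fixed $\mu_i\in\mathbb R^r$, where $1\le r\le T$. Each series $\mathbf F_i$ is $q$-dependent: its coordinates in two sets of periods at distance greater than $q$ are independent. The loadings are in *general position*, meaning that:

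1. any $r$ of $\theta_1,\dots,\theta_T$ are linearly independent;
2. $\sum_t\theta_t\notin\mathrm{span}(\theta_1,\dots,\theta_{r-1})$;
3. some $\mu$ gives a mean vector in $(l,1)^T$.

Unit-specific polynomial trends of degree $r-1$ are an example. The mean structure is of the kind Yang et al. use for their synthetic control method. Their model for that method has identically distributed shocks. Here, as in their equi-confounding analysis, the shock laws may vary across units and periods. This is natural for rates, whose variance depends on their level, and our lower bounds use this freedom.

### 5.1 Known Loadings

**Theorem 3.** *Under Assumptions 1 and 2, let $\mathcal Q$ contain all laws on $[l,1]^T$ that satisfy Assumption 3 with given $(\rho_t,\theta_t)_{t\le T}$. Then $\mathcal Q$ is regular and has degree*
$$k=\left\lceil\frac{T-r+1}{q+1}\right\rceil,\tag{3}$$
*so $\mathfrak B(\mathcal Q^J)=L_y\gamma(\mathcal Q)J^{-k}+O(J^{-k-1})$. For time-constant means ($r=1$, $\rho_t=0$, $\theta_t=1$),*
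$$\gamma(\mathcal Q)=\frac12\left(\frac{1-l}{4}\right)^{k-1}\max_{l\le x\le1}\frac{(x-l)(1-x)}{x^{k+2}}.$$

For $q=0$, multiplying estimates of $m_i$ from disjoint groups of $r$ periods gives only $\lfloor T/r\rfloor$ powers. The optimal number is $T-r+1$. By comparison, the bias of $\hat\psi^{eq2}$ is of order $1/J$ whenever the variances of the $F_i$ are bounded away from zero.

### 5.2 Unknown Loadings

By reparametrizing $\mu_i$, we may take $\rho_t=0$ and $\theta_t=e_t$, the $t$th coordinate vector, for $t\le r$. The remaining parameter $\beta=(\rho_t,\theta_t)_{t>r}$ ranges over the open set $\mathcal O$ defined by general position.

For a nonempty compact set $\mathcal K\subset\mathcal O$ and $\xi\ge0$, let $\mathcal M(\mathcal K,\xi)$ contain the tuples of laws that satisfy Assumption 3 for a common unknown $\beta\in\mathcal K$, with
$$\frac1J\sum_{i\in\mathcal C}(\mu_i-\bar\mu)(\mu_i-\bar\mu)^\top\succeq\xi I.$$
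We call the factors *strong* when $\xi>0$.

**Theorem 4.** *Under Assumptions 1 and 2, let $T\ge2r+4q+1$ and let $k$ be given by (3). For every fixed $\xi>0$, some estimator has bias $O(J^{-k})$ uniformly over $\mathcal M(\mathcal K,\xi)$ and differs from $\hat\psi^{eq2}$ by $O(1/J)$ uniformly over data sets. For every sufficiently small fixed $\xi>0$,*
$$\mathfrak B\big(\mathcal M(\mathcal K,\xi)\big)\asymp J^{-k}.$$

For $q=0$, the length condition is the familiar $T\ge2r+1$ of Anderson and Rubin (1956). The next result shows that factor strength cannot be dropped.

**Theorem 5.** *Under Assumptions 1 and 2, if $T>r$ and $\mathcal K$ has nonempty interior, then $\mathfrak B(\mathcal M(\mathcal K,0))\ge cJ^{-2}$ for some $c>0$. If $T\ge2r+4q+1$ and $\beta^0\in\mathcal O$, then for every closed ball $\mathcal K$ about $\beta^0$ of sufficiently small fixed positive radius,*
$$\mathfrak B\big(\mathcal M(\mathcal K,0)\big)\asymp J^{-2}.$$

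Thus arbitrarily small fixed uncertainty about the loadings caps the exponent at two. Exponent two is attained even though the class includes cases where the loadings cannot be learned. The estimator updates the loadings as it passes through the controls, so that the resulting biases telescope. Unlike in Theorems 2–4, we do not control its variance.

## 6 Conclusion

The bias bounds of Yang et al. for logarithmic equi-confounding have the best possible order under their assumptions. With independent units and domains and a factor model in general position, a reference panel of fixed length lowers the minimax bias to order $J^{-\lceil(T-r+1)/(q+1)\rceil}$. When $T\ge2r+4q+1$, this order survives unknown loadings if the factors are strong, and becomes $J^{-2}$ on small balls of loadings otherwise. We have not determined the order for weak factors with loadings in a large set, or for $T$ growing with $J$.

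## Appendix: Proofs

### Proof of Theorem 1

**Upper bound.** This is the content of Theorem 3 and Corollary 2 of Yang et al. Briefly, the identity
$$\frac1{\bar F}=\frac1{\bar m}-\frac{\bar F-\bar m}{\bar m^2}+\frac{(\bar F-\bar m)^2}{\bar m^2\bar F}$$
bounds the absolute bias of $\hat\psi^{eq2}$ by $L_y\{l^{-2}|\mathrm{cov}(F_1,\bar F)|+l^{-3}\mathrm{var}(\bar F)\}+\chi$. Here $\mathrm{var}(\bar F)\le v$ and $|\mathrm{cov}(F_1,\bar F)|\le\min\{\tau_1,\sqrt v\}$.

**The factor two.** The class contains the point mass at every possible data set, and under that point mass $\psi_0=\hat\psi^{eq2}$. An estimator with worst-case bias $b$ therefore satisfies $|\hat\psi-\hat\psi^{eq2}|\le b$ everywhere. Hence $\hat\psi^{eq2}$ has worst-case bias at most $2b$.

**Lower bound.** It now suffices to make the bias of $\hat\psi^{eq2}$ large. Let $x$ and $y$ be the midpoints of $[l,1]$ and $[l_y,L_y]$, and let $\delta>0$ be a small constant. Let $s_0$ and $(s_i)_{i\in\mathcal C}$ be independent uniform signs. All outcomes below are constant over time.

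First put $\zeta_i=(s_i+\sqrt\tau s_0)/2$ and $\lambda=\min\{1,\tau_1/\sqrt v\}$, and set
$$F_i=x+\delta\zeta_i,\quad Y_i=y\quad(i\in\mathcal C),\qquad F_1=x-\delta\lambda\,\mathrm{sign}(\bar\zeta).$$
Then $E\bar\zeta^2=v/4$, and distinct controls have covariance $\delta^2\tau/4$. By exchangeability, $|\mathrm{cov}(F_1,F_i)|=\delta^2\lambda E|\bar\zeta|\le\tau_1$. The law is therefore in the class, with $m_1=\bar m=x$. By symmetry of $\bar\zeta$,
$$E\frac{F_1}{\bar F}-1=E\frac{x^2+\delta^2\lambda|\bar\zeta|}{x^2-\delta^2\bar\zeta^2}-1\ge\delta^2E\big(\lambda|\bar\zeta|+\bar\zeta^2\big).$$
Since $E\bar\zeta^4\le3(E\bar\zeta^2)^2$, Hölder's inequality gives $E|\bar\zeta|\ge\sqrt{v/12}$. The absolute bias is at least a constant times $v+\min\{\tau_1,\sqrt v\}$.

Next take $F_1=x+\delta s_0$, and $F_i=x$, $Y_i=y+\delta\chi s_0$ for the controls. The absolute bias equals $\mathrm{cov}(F_1/\bar F,\bar Y)=\delta^2\chi/x$, which is at most $\chi$, so this law is also in the class. Taking the larger of the two biases completes the proof. ∎

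### Proof of Theorem 2

Put $\kappa=1-l$ and fix $A\ge1$. Call an array *admissible* if $a_{i,0}=1$, $0\le a_{i,1}\le\kappa$ and $|a_{i,n}|\le A$. For a tuple $\mathbf i$ of length $j\le N$, let $d=d(\mathbf i)$ be $j$ minus its number of distinct entries, and put $w(\mathbf i)=J^{-j}\kappa^{j-2d}A^d$.

**Lemma 1.** *The following hold uniformly over admissible arrays.*

*(a) The term of (2) indexed by $\mathbf i$ has absolute value at most $w(\mathbf i)$. For fixed $d_0\ge0$, $\sum_{d(\mathbf i)\ge d_0}w(\mathbf i)=O(J^{-d_0})$.*

*(b) Let $k\ge1$. If $a_{i,n}=a'_{i,n}$ for all $i$ and $n\le k$, then*
$$\Phi(a)-\Phi(a')=\frac{\bar a_{k+1}-\bar a'_{k+1}}{(1-\bar a_1)^{k+2}}\,J^{-k}+O(J^{-k-1}).$$

*(c) If $a_{i,n}=z_i^n$ with $z_i\in[0,\kappa]$, then $\Phi(a)=1/(1-\bar z)+O(\kappa^N)$.*

*Proof.* (a) At most $d$ units occur more than once, and at least $j-2d$ occur exactly once. This gives the first claim.

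In a uniformly random tuple, each entry repeats an earlier one with conditional probability at most $j/J$. So $d$ repeats have probability at most $(j^2/J)^d$. For large $J$ we have $AN^2/(\kappa^2J)\le1/2$, and the sum is at most
$$\sum_{j\le N}\kappa^j\sum_{d\ge d_0}\Big(\frac{Aj^2}{\kappa^2J}\Big)^d\le2\sum_{j\ge0}\kappa^j\Big(\frac{Aj^2}{\kappa^2J}\Big)^{d_0}=O(J^{-d_0}).$$

(b) Tuples with $d\ge k+1$ contribute $O(J^{-k-1})$. Any other tuple cancels unless one unit occurs $k+1$ times and its other entries occur once. For length $j$, these tuples contribute
$$\binom j{k+1}J^{-k}\Big\{(\bar a_{k+1}-\bar a'_{k+1})\,\bar a_1^{\,j-k-1}+O\big(j^2\kappa^{j-k-1}/J\big)\Big\}.$$
The error term comes from dropping the requirement that the $j-k$ units be distinct. Sum over $j$, using $\sum_j\binom j{k+1}x^{j-k-1}=(1-x)^{-k-2}$. The tail $j>N$ is smaller than every power of $1/J$.

(c) Here $\Phi(a)=\sum_{j\le N}\bar z^{\,j}$. ∎

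**The degree is finite.** Let $\tilde{\mathcal Q}\subset\mathcal Q$ be the set of rounded laws. The unbiasedly estimable functions on $\tilde{\mathcal Q}$ form a space of dimension at most $2^T$. The powers of $m$ are linearly independent there, so $1\le k<2^T$. Also $\gamma=\gamma(\mathcal Q)\le l^{-k-2}$.

Two priors with the same mixture agree on $m,\dots,m^k$. Thus, with $z=1-m$, their means of $z^{k+1}$ and of $m^{k+1}$ differ by the same absolute amount.

**Construction of $U_{i,k+1}$.** For $P$ in the convex hull of $\tilde{\mathcal Q}$, let $h^+(P)$ and $h^-(P)$ be the supremum and infimum of $\int z^{k+1}d\pi$ over finitely supported priors on $\tilde{\mathcal Q}$ with mixture $P$. Then $h^+$ is concave and $h^-$ is convex. By the definition of $\gamma$,
$$h^+(P)-\gamma\,m(P)^{k+2}\le h^-(P)+\gamma\,m(P)^{k+2}.$$
The left side is concave and the right side is convex. Both are finite on a finite-dimensional convex set, so an affine function lies between them (Rockafellar, 1970, Theorem 31.1). Write it as $P\mapsto E_Pg$, with $g$ a function on $\{l,1\}^T$. Every finitely supported prior $\pi$ on $\tilde{\mathcal Q}$ then satisfies
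$$\Big|\int\big(E_Qg-z(Q)^{k+1}\big)\,d\pi\Big|\le\gamma\Big(\int m\,d\pi\Big)^{k+2}.\tag{4}$$
Let $U_{i,k+1}$ be the conditional mean, given $\mathbf F_i$, of $g$ applied to the rounded series. If $\gamma$ were zero, this would be unbiased for $z_i^{k+1}$, contradicting the definition of $k$. Hence $\gamma>0$.

**Upper bound.** Independence gives $E\Phi(U)=\Phi(EU)$. Compare $EU$ with $(z_i^n)$ by Lemma 1(b) and (c), and apply (4) to the uniform prior on the roundings of $Q_2,\dots,Q_{J+1}$. This gives
$$|E\Phi(U)-1/\bar m|\le\gamma J^{-k}+O(J^{-k-1}).$$
The arrays $U$ and $((1-F_i)^n)$ agree for $n\le1$, so the same lemma gives $\Phi(U)=1/\bar F+O(1/J)$.

**Lower bound.** We use two priors with matching moments, as in Lepski et al. (1999). Let $\pi_0$ and $\pi_1$ have the same mixture, and draw the $Q_i$ independently from $\pi_b$. The marginal law of the data does not depend on $b$.

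The prior mean of $1/\bar m$ is $\Phi(a^b)+O(\kappa^N)$, where $a^b_{i,n}=\int z^n\,d\pi_b$. These arrays agree for $n\le k$. By Lemma 1(b), every $\hat R$ satisfies
$$2\sup|E\hat R-1/\bar m|\ge\frac{\left|\int m^{k+1}d(\pi_0-\pi_1)\right|}{(\int m\,d\pi_0)^{k+2}}\,J^{-k}-O(J^{-k-1}).$$
The remainder is uniform in the priors. Take the supremum over them and apply (1). ∎

### Proof of Theorem 3

Rounding preserves means and $q$-dependence. Conditions 2 and 3 of general position show that $m$ takes infinitely many values. So $\mathcal Q$ is regular.

Call a set of periods *separated* if any two of its elements differ by more than $q$. The case $q=0$ of the next lemma is known from the theory of products of linear forms; see Ardila and Postnikov (2010). The proof is a deletion–contraction argument of the kind used there.

**Lemma 2.** *Let $\ell_1,\dots,\ell_T$ be linear forms on $\mathbb R^r$, any $r$ of which are independent. If $n\ge1$ and $T\ge r+(q+1)(n-1)$, the products $\prod_{t\in\mathcal S}\ell_t$ over separated sets of size $n$ span all forms of degree $n$.*

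*Proof.* Induct on $n+r$. The cases $n=1$ and $r=1$ are immediate. Otherwise, apply the hypothesis to $\ell_{q+2},\dots,\ell_T$ in degree $n-1$. The sets containing period $1$ then span all degree-$n$ multiples of $\ell_1$.

On $\ker\ell_1$, any $r-1$ of $\ell_2,\dots,\ell_T$ are independent. The hypothesis in dimension $r-1$ shows that the sets omitting period $1$ span all degree-$n$ forms modulo $\ell_1$. ∎

**The degree is at least (3).** For separated $\mathcal S$,
$$E\prod_{t\in\mathcal S}F_{i,t}=\prod_{t\in\mathcal S}(\rho_t+\theta_t^\top\mu_i).$$
The length condition of Lemma 2 is equivalent to $n\le k$. By induction on the degree, these expectations for $|\mathcal S|\le k$ span all polynomials in $\mu_i$ of degree at most $k$.

Let $\phi(\mathbf F_i)$ list the corresponding products, including the empty one. For $n\le k$, we obtain an unbiased estimator of $z_i^n$ of the form
$$U_{i,n}=c_n^\top\phi(\mathbf F_i).\tag{5}$$
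The vector $c_n$ solves a linear system of full row rank whose entries are polynomial in the intercepts and loadings. We choose the minimum-norm solution, which depends smoothly on them.

**The degree is at most (3).** Choose $h\ne0$ orthogonal to $\theta_1,\dots,\theta_{r-1}$. Then $\sum_t\theta_t^\top h\ne0$. Choose $\mu^0$ and $u_0>0$ so that $\mu^0+uh$ gives a mean vector in $(l,1)^T$ for $|u|\le u_0$.

Define $Q_u$ as follows. The first $r-1$ outcomes equal their means, which do not depend on $u$. Divide the other $T-r+1$ periods into $k$ consecutive blocks of length at most $q+1$. Independently, each block equals its mean vector at $u_0$ with probability $(1+u/u_0)/2$, and its mean vector at $-u_0$ otherwise.

This law is $q$-dependent and has factor $\mu^0+uh$. It has fixed finite support, and its probabilities are polynomials in $u$ of degree at most $k$. Since $m(Q_u)$ is affine and nonconstant, $m^{k+1}$ has no unbiased estimator.

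For later use, take the normalized positive and negative parts of a $(k+1)$th finite difference in $u$. These are priors $\pi_0,\pi_1$ with equal mixtures and different means of $m^{k+1}$.

**The constant for time-constant means.** Priors with equal mixtures have the same first $k$ moments of $m$. Conversely, any two finitely supported laws of $m$ on $[l,1]$ with the same first $k$ moments give equal mixtures in the block construction, with each block identically $l$ or identically $1$.

Skibinsky (1967) shows that, on $[0,1]$, the range of the $(k+1)$th moment given the first $k$ has length $\prod_{j=1}^kp_j(1-p_j)$. Here $p_1$ is the mean, and the canonical moments $(p_1,\dots,p_k)$ range over $(0,1)^k$ on the interior of the moment space. On its boundary the length is zero. The extremes are attained by finitely supported laws.

Set $p_2=\dots=p_k=1/2$ and rescale to $[l,1]$. The largest length at mean $x$ is $(x-l)(1-x)\{(1-l)/4\}^{k-1}$, which gives the formula. ∎

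### Proof of Theorem 4

**Lower bound.** Fix $\beta\in\mathcal K$. Give $\lfloor J/2\rfloor$ controls fixed laws whose factors cycle through the vertices of a small nondegenerate simplex about $\mu^0$. For small $\xi$ and large $J$, the strength condition then holds whatever the other factors are.

Draw the remaining laws independently from $\pi_0$ or from $\pi_1$, as constructed above. The two marginal laws of the data coincide. By Lemma 1(b) and (c), the two prior means of $1/\bar m$ differ by at least $cJ^{-k}$.

**Estimating the loadings.** We use other periods as instruments, following Madansky (1964). For $t>r$, choose a set $\mathcal I$ of $r$ periods at distance greater than $q$ from $\{1,\dots,r,t\}$. The length condition permits this. Put
$$V_i=(1,F_{i,1},\dots,F_{i,r})^\top,\qquad W_i=(1,(F_{i,s})_{s\in\mathcal I})^\top,\qquad \beta_t=(\rho_t,\theta_t^\top)^\top.$$
By $q$-dependence, $E[W_iV_i^\top]=EW_i\,EV_i^\top$ and $E[W_iF_{i,t}]=E[W_iV_i^\top]\beta_t$.

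Let $H$ be the average of $E[W_iV_i^\top]$ over the controls. The vector $EW_i$ is an invertible linear image of the bounded vector $EV_i=(1,\mu_i^\top)^\top$, by a map that depends only on $\beta$. Strength and compactness therefore give $\|H^{-1}\|\le C_0$, for a constant $C_0$ determined by the model.

Let $B=\lfloor\sqrt J\rfloor$. Call a group of $B$ controls *balanced* if, for every $t>r$, its average of $E[W_iV_i^\top]$ is within $B^{-1/4}$ of $H$.

**Lemma 3.** *Let $c$ be a smooth function on $\mathcal O$ and let $p\ge1$ be an integer. There is a uniformly bounded statistic $\hat c$, computed from a fixed number of disjoint groups, such that $E\hat c=c(\beta)+O(J^{-p})$ uniformly over $\mathcal M(\mathcal K,\xi)$ whenever those groups are balanced.*

*Proof.* Fix $t$. Let $\hat H_a$ and $\hat g_a$ be the averages of $W_iV_i^\top$ and $W_iF_{i,t}$ over group $a$. Put $G=\hat H_0^{-1}$ if this inverse exists and has norm at most $2C_0$, and $G=0$ otherwise. Starting from $b_0=0$, define
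$$b_a=b_{a-1}+G(\hat g_a-\hat H_ab_{a-1}),\qquad 1\le a\le8p.$$
These vectors are uniformly bounded. Independence of the groups gives
$$E[b_a-\beta_t\mid G]=(I-G\,E\hat H_a)\,E[b_{a-1}-\beta_t\mid G].$$
By Hoeffding's inequality, outside an event of probability $O(e^{-c'\sqrt B})$, each factor $I-G\,E\hat H_a$ is $O(B^{-1/4})$, and so is $b_1-\beta_t$. Hence $b_{8p}$ has bias $O(J^{-p})$, and $E\|b_1-\beta_t\|^{8p}=O(J^{-p})$.

Stack these estimators over $t$. From disjoint collections of groups, compute one version $\tilde\beta$ of $b_1$ and versions $\hat\beta^{(1)},\dots,\hat\beta^{(8p)}$ of $b_{8p}$. Replace $c$ by a compactly supported smooth function on the whole space that agrees with it on $\mathcal K$. In the manner of higher-order influence functions (Robins et al., 2008), set
$$\hat c=\sum_{j=0}^{8p-1}\frac1{j!}D^jc(\tilde\beta)\big[\hat\beta^{(1)}-\tilde\beta,\dots,\hat\beta^{(j)}-\tilde\beta\big].$$
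Given $\tilde\beta$, its mean is the Taylor polynomial of $c$ about $\tilde\beta$, evaluated at $\beta$, up to $O(J^{-p})$. The expected Taylor remainder is also $O(J^{-p})$. ∎

**Upper bound.** Suppose first that $\beta$ is known. Use $U_{i,1}=1-F_i$, use (5) for $2\le n\le k$, and put $U_{i,n}=0$ for $n>k$. By Lemma 1, $\Phi(U)$ has bias $O(J^{-k})$, uniformly over $\mathcal K$.

Now modify each term of (2) separately. For each unit occurring between $2$ and $k$ times in $\mathbf i$, replace its coefficient vector $c_n(\beta)$ by the estimator of Lemma 3 with $p=k+1$. Give each such unit its own groups. Draw all these groups disjointly and uniformly from the controls absent from $\mathbf i$. This uses $O(NB)=o(J)$ units.

Removing the units in $\mathbf i$ changes $H$ by $O(N/J)$. Hoeffding's (1963) inequality also holds for sampling without replacement, so all groups are balanced with probability $1-O(Ne^{-c'\sqrt B})$.

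Given the groups, the factors in the term use disjoint sets of units and are independent. For a large enough constant $A$, the modified term is bounded by $w(\mathbf i)$, and its mean has changed by $O(NJ^{-k-1})\,w(\mathbf i)$. By Lemma 1(a), the total change is $O(J^{-k})$.

Terms without repeats are unchanged, so the estimator is still $1/\bar F+O(1/J)$. Averaging over the choice of groups makes it nonrandomized. Apply (1). ∎

### Proof of Theorem 5

**Lower bound.** Take $\beta$ in the interior of $\mathcal K$, and $\mu^0$ with mean vector in $(l,1)^T$. Give unit $2$ the factor $\mu^0+\epsilon e_1$, for a small fixed $\epsilon>0$, and give all other controls the factor $\mu^0$.

For $u$ in a small fixed interval about zero, replace $(\rho_T,\theta_T)$ by $(\rho_T-ue_1^\top\mu^0,\ \theta_T+ue_1)$. Only $EF_{2,T}$ changes, by $u\epsilon$. Let $F_{2,T}$ take values in $\{l,1\}$, and make all other outcomes deterministic.

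The mean of any estimator is then affine in $u$. The second derivative of $1/\bar m$ in $u$ is at least $2\epsilon^2/(JT)^2$. A second difference shows that the bias is at least $cJ^{-2}$ for some $u$.

For the upper bound, we need a stability lemma. Its symmetric-times-triangular factorization is familiar from adaptive control (Costa et al., 2003).

**Lemma 4.** *Let $\nu_1,\dots,\nu_n$ be a uniformly random ordering of $n$ fixed vectors in $\mathbb R^r$ of norm at most $C_1$. Put $n'=\lfloor n/(100r)\rfloor$. Suppose $\|M-I\|$ and $\eta>0$ are sufficiently small in terms of $r$ and $C_1$. Given the first $j$ draws and a vector $x_j$, define $x_a=(I-\eta M\nu_a\nu_a^\top)x_{a-1}$ for $a>j$. Then, conditionally on those draws,*
$$E\|x_a\|\le2\|x_j\|\qquad(j\le a\le n').$$

*Proof.* Condition on the first $j$ draws. Choose an orthonormal basis in which $\Sigma=\sum_{i>j}\nu_i\nu_i^\top$ is diagonal, with entries $\lambda_1\ge\dots\ge\lambda_r\ge0$.

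Consider the linear map sending a symmetric matrix $\Gamma$ to the lower triangle of $\Gamma M$, including the diagonal. It is invertible at $M=I$. So for $M$ near $I$ there is a symmetric $\Gamma$ such that $\Gamma M$ is upper triangular with unit diagonal, and
$$\tfrac23I\preceq\Gamma\preceq\tfrac43I,\qquad\|\Gamma M-I\|_F\le\tfrac14.$$
Let $\Lambda$ be upper triangular with unit diagonal and $\Lambda_{gh}=(\Gamma M)_{gh}\sqrt{\lambda_h/\lambda_g}$ for $g<h$, reading $0/0$ as $0$. Then
$$\Gamma M\Sigma^{1/2}=\Sigma^{1/2}\Lambda,\qquad\|\Lambda-I\|\le\tfrac14.$$

With $\Sigma^+$ the pseudoinverse, the leverages $\nu_i^\top\Sigma^+\nu_i$, $i>j$, sum to at most $r$. Let $\sigma$ be the first time that the leverages drawn after time $j$ sum to more than $1/2$. Markov's inequality gives $P(\sigma\le n')\le2rn'/n\le1/50$.

At a time $i<\sigma$, the sum of $\nu\nu^\top$ over undrawn vectors is $\Sigma^{1/2}\Pi\Sigma^{1/2}$ for some $\frac12I\preceq\Pi\preceq I$. Put $y=\Sigma^{1/2}x_i$. The conditional mean increment of $x_i^\top\Gamma x_i$ is at most
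$$\frac{-2\eta\,y^\top\Lambda\Pi y+C\eta^2\|y\|^2}{n-i}\le\frac{(-\eta/2+C\eta^2)\|y\|^2}{n-i}\le0.$$
Therefore $E\|x_{\sigma\wedge a}\|^2\le2\|x_j\|^2$.

Let $K$ be the supremum of $E\|x_a\|/\|x_j\|$ over all times, histories and nonzero starting vectors. It is finite. Restarting at $\sigma$ and applying Cauchy–Schwarz gives
$$E\|x_a\|\le E\|x_{\sigma\wedge a}\|+K\,E\big[\|x_{\sigma\wedge a}\|\,1\{\sigma\le a\}\big]\le(\sqrt2+K/5)\|x_j\|.$$
Hence $K\le5\sqrt2/4<2$. ∎

**Reduction to estimating a variance.** Let $\Omega=\sum_{i\in\mathcal C}\mathrm{var}(F_i)=O(J)$. The third and fourth central moments of $\bar F$ are $O(J^{-2})$, so
$$E\frac1{\bar F}=\frac1{\bar m}+\frac{\Omega}{J^2\bar m^3}+O(J^{-2}),\qquad E\frac1{\bar F^3}=\frac1{\bar m^3}+O(J^{-1}).$$
Thus $\hat R=1/\bar F-\hat\Omega/(J^2\bar F^3)$ has bias $O(J^{-2})$ provided that $E[(\hat\Omega-\Omega)/\bar F^3]=O(1)$.

For $u\ge0$, let $E_u$ denote expectation under the law with density proportional to $e^{-u\bar F}$. Since $x^{-3}=\frac12\int_0^\infty u^2e^{-ux}du$,
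$$E\frac{\hat\Omega-\Omega}{\bar F^3}=\frac12\int_0^\infty u^2\,E[e^{-u\bar F}]\,(E_u\hat\Omega-\Omega)\,du.$$
Our $\hat\Omega$ will be bounded for each $J$, which justifies the interchange. As $\bar F\ge l$, it suffices to achieve
$$|E_u\hat\Omega-\Omega|\le C(1+u)e^{lu/2}\qquad\text{for all }u\ge0.\tag{6}$$

The controls remain independent under $E_u$. Also, any bounded function $f$ of two controls $i,i'$ satisfies
$$|E_uf-Ef|\le C\|f\|_\infty\,u/J,\tag{7}$$
because the derivative of $E_uf$ in $u$ is $-J^{-1}\mathrm{cov}_u(f,F_i+F_{i'})$.

Next,
$$\Omega=\frac12\sum_{i=2}^J\big\{E(F_i-F_{i+1})^2-(m_i-m_{i+1})^2\big\}+O(1).$$
By (7), the sample version of the first part has error $O(u)$ under $E_u$.

For the second part, split the pairs $(i,i+1)$ by the parity of $i$. Each class has $n\asymp J$ disjoint pairs. Its difference vectors $\Delta_a=\mathbf F_i-\mathbf F_{i+1}$ are independent of one another, and each is $q$-dependent. It remains to estimate, for each class and each $s,t\le T$, the quantity
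$$\omega=\sum_{a=1}^nE\Delta_{a,s}\,E\Delta_{a,t}$$
with the accuracy in (6).

**The estimator of $\omega$.** Choose a set $\mathcal A$ of $r$ consecutive periods at distance greater than $q$ from $s$. Then choose a set $\mathcal I$ of $r$ periods at distance greater than $q$ from $\mathcal A\cup\{t\}$. Both exist because $T\ge2r+4q+1$.

Let $\Theta^0_{\mathcal A}$ and $\Theta^0_{\mathcal I}$ be the matrices whose rows are the corresponding loadings at $\beta^0$. Put
$$V_a=(\Theta^0_{\mathcal A})^{-1}\Delta_{a,\mathcal A},\qquad W_a=(\Theta^0_{\mathcal I})^{-1}\Delta_{a,\mathcal I},\qquad\nu_a=EV_a.$$
The factor model gives
$$EW_a=M\nu_a,\qquad E\Delta_{a,s}=g^\top\nu_a,\qquad E\Delta_{a,t}=b^\top\nu_a,$$
where $M,g,b$ depend continuously on $\beta$ and not on $a$. At $\beta^0$ we have $M=I$. Take the ball $\mathcal K$ small enough for Lemma 4 to apply for every $s,t$. Note that $\omega=\sum_ag^\top\nu_a\nu_a^\top b$.

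Order the pairs uniformly at random. With $n'$ as in Lemma 4 and $\hat b_0=0$, define
$$\hat b_a=\hat b_{a-1}+\eta W_a(\Delta_{a,t}-V_a^\top\hat b_{a-1}),\qquad\hat\omega=\frac n{n'}\sum_{a=1}^{n'}\Delta_{a,s}V_a^\top\hat b_{a-1}.$$

Let $\delta_a=E_u[\hat b_a\mid\text{order}]-b$, which depends only on the first $a$ draws. Independence of the pairs, $q$-dependence and (7) give
$$\delta_a=(I-\eta M\nu_a\nu_a^\top)\delta_{a-1}+\varepsilon_a,\qquad\|\varepsilon_a\|\le C\eta\,\frac uJ\,(1+\|\delta_{a-1}\|).\tag{8}$$
Here and below, $C$ does not depend on $\eta$. Write $\mathsf E$ for the average over the order. Unroll (8) and apply Lemma 4 to $\delta_0$ and to each $\varepsilon_j$:
$$\mathsf E\|\delta_a\|\le2\|b\|+2\sum_{j\le a}\mathsf E\|\varepsilon_j\|.$$
The discrete Grönwall inequality yields $\mathsf E\|\delta_a\|\le Ce^{C\eta u}$ for $a\le n'$.

Summing (8) gives the telescoping identity
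$$\eta M\sum_{a\le n'}\nu_a\nu_a^\top\delta_{a-1}=\delta_0-\delta_{n'}+\sum_{a\le n'}\varepsilon_a.\tag{9}$$
By (7) again,
$$E_u[\hat\omega\mid\text{order}]=\frac n{n'}\sum_{a\le n'}\Big\{g^\top\nu_a\nu_a^\top(b+\delta_{a-1})+O\Big(\frac uJ(1+\|\delta_{a-1}\|)\Big)\Big\}.$$
Averaged over the order, the terms containing $b$ give exactly $\omega$. The terms $g^\top\nu_a\nu_a^\top\delta_{a-1}$ are controlled by (9). Since $n/n'=O(1)$,
$$|E_u\hat\omega-\omega|\le C(\eta^{-1}+u)e^{C\eta u}.$$
Fix $\eta$ small enough that $C\eta\le l/2$. This proves (6). Average over the orderings and apply (1). ∎

### Verification of Remark 1

Restricting $Y_1^{(0)}$ to $[l_y,L_y]$ shrinks each class, so the upper bounds persist.

The lower bound of Theorem 1 needs only two finitely supported laws and the point masses at their atoms. For small $\delta$, each has $m_1\bar y/\bar m\in[l_y,L_y]$, and we take $Y_1^{(0)}$ equal to this value.

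In the constructions for Theorems 3–5, $\bar m$ can be confined to an arbitrarily short interval by shortening the range of $u$. Fix $F_1$ in that interval, and fix the control outcomes $Y_i$ at the midpoint of $[l_y,L_y]$. The restriction then holds, and the lower bounds change only by constant factors. ∎
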